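# EXACT APPROXIMATION THRESHOLDS FOR DISCRETIZED SEMILINEAR CONTROL PROBLEMS WITH GENERAL CONTROL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely the global minimum of a discretized tracking problem for $-\triangle y+f(y)=Nu$, $u\le b$, can be approached in polynomial time. We use finite differences on a convex domain. The function $f$ is continuous and nondecreasing, and the control matrix, control weight, bounds, and targets form the input. We define a constant depending only on $f$ and the domain, and prove that attaining any smaller approximation factor is NP-hard. If $f$ can be evaluated exactly in polynomial time and is globally Lipschitz or equal to $y|y|$, every larger factor is attained in polynomial time on all sufficiently fine meshes.

The constant is $1+\lambda^2/(4\mu_0(\mu_0+\lambda))$ for $\lambda\max(0,y)$, where $\mu_0$ is the first Dirichlet eigenvalue. It is $3$ for $y|y|$ and infinite for $y^3$. In the first case it is reached, as the mesh size tends to zero, by the Karush–Kuhn–Tucker system with the derivative of $\max(0,\cdot)$ replaced by $1/2$. The hardness result does not cover the special case of fully distributed control with pointwise bounds and $L^2$ control cost.

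**Key words.** optimal control, global optimization, first order condition, nonsmooth, hardness of approximation

**AMS subject classifications.** 49K20, 49M25, 90C26, 68Q17

## 1. Introduction.

Throughout, $\Omega\subset R^d$ is bounded, open, and convex, and $f:R\to R$ is continuous and nondecreasing with $f(0)=0$. Our subject is the tracking problem

$$\begin{aligned}&\text{minimize}\quad \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u-u_d\|_{L^2}^2\\&\text{subject to}\ -\triangle y+f(y)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad u\in U,\end{aligned}\tag{1.1}$$

with $\alpha>0$ and $U$ nonempty, closed, and convex. We work with the discrete form

$$\begin{aligned}&\text{minimize}\quad \tfrac12(y-y_d)^TD(y-y_d)+\tfrac\alpha2(u-u_d)^TM(u-u_d)\\&\text{subject to}\ \ Ay+Df(y)=Nu,\quad u\le b.\end{aligned}\tag{1.2}$$

The matrices $A,D\in R^{n\times n}$ and $M\in R^{m\times m}$ are symmetric positive definite, $D$ is diagonal, and the columns of $N\in R^{n\times m}$ describe $m$ actuators. Each control determines one state $y(u)$. We write $\theta(u)$ for the resulting cost, $\Lambda(u)$ for its control term, and $\theta^*$ for the minimum.

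Chen [8] studied (1.2) for $f(y)=\lambda\max(0,y)$ through the Karush–Kuhn–Tucker (KKT) system

$$\begin{pmatrix}D(y-y_d)+As+\lambda DE(y)s\\ \alpha M(u-u_d)-N^Ts+t\\ Ay+Df(y)-Nu\\ \min(t,b-u)\end{pmatrix}=0,\tag{1.3}$$

where $E(y)$ is the diagonal indicator matrix of $\{i\,|\,y_i>0\}$. For $\lambda=0$ this system characterizes the global solution. For $\lambda>0$, Chen asked whether a computed solution is a minimizer, and proved strict local optimality where $y(\cdot)$ is differentiable and global optimality when $y=y_d$.

First and second order conditions for the nonsmooth problem in function space were obtained later [10, 15]. For differentiable $f$, a KKT point is known to be globally optimal under smallness or sign conditions on its adjoint state [1, 2]. Such conditions restrict the data. Indeed, global solutions can be nonunique [16], and without control constraints this happens for some targets whenever the solution map is not affine [9].

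This leaves open what an efficient algorithm, or a verifiable optimality condition, can guarantee for *all* data. Call $u\le b$ an *$r$-approximate solution* if $\theta(u)\le r\theta^*$. We define a constant $\rho_0=\rho_0(f,\Omega)$ that measures how far the state of an averaged control can lie from the average of the states. For finite differences, with $N$ and $M$ part of the input, we prove the following (Theorem 4.2).

- Computing an $r$-approximate solution is NP-hard for every $r<\rho_0$.
- If $f$ is computable, and is globally Lipschitz or equal to $y|y|$, the same task takes polynomial time on fine meshes for every $r>\rho_0$.

With $\mu_0$ the first Dirichlet eigenvalue of $\Omega$, some values are

$$\begin{array}{c|c|c|c} f(y)&\lambda\max(0,y)&y|y|&y^3\ \text{ or }\ e^y-1\\ \hline \rho_0&1+\dfrac{\lambda^2}{4\mu_0(\mu_0+\lambda)}&3&\infty\end{array}$$

For Chen's problem the best factor is reached by one change in (1.3): replace $E(y)$ by $\frac12I$. The new system has exactly one solution for all data. On the unit square with $\lambda=1$ and a fine mesh, this solution is within $0.062\%$ of the global minimum, while guaranteeing $0.060\%$ is NP-hard. We know of no published approximation threshold for semilinear elliptic control.

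Several ideas come from other fields. Our relaxation uses Young measures [19]. Turning a gap of a convex relaxation into a matching hardness result is the pattern of Raghavendra's theorem on constraint satisfaction [17], although we do not need the unique games conjecture. The encoding of labels by coordinates of a product space follows reductions such as [7, 12]. Dropping the derivative of a nonlinearity to obtain a monotone problem is familiar from regression with a single neuron [5, 11], where hardness of approximation is also known [13]. The step specific to the elliptic problem is to realize the encoding as a fast spatial oscillation, which the Green operator averages out.

We fix the following notation. For $1/h\in\mathbb N$, the nodes are the points $\xi\in h\mathbb Z^d$ with $\xi+[-h,h]^d\subset\bar\Omega$. The matrix $L_h$ is the $(2d+1)$-point negative Laplacian with zero values off the nodes. In sections 2–4,
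$$D=h^dI,\qquad A=h^dL_h.$$
We identify a vector with the function that is constant on the cube of side $h$ centered at each node and zero elsewhere. These functions form the space $V_h$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. The operator $G_h$ is the orthogonal projection onto $V_h$ followed by $L_h^{-1}$. The index $h=0$ denotes the continuous objects $V_0=L^\infty(\Omega)$, $L_0=-\triangle$ with Dirichlet conditions, and $G_0=L_0^{-1}$. The least eigenvalue of $L_h$ is $\mu_h$.

In complexity statements $\Omega$, $f$, and a rational $\alpha$ are fixed, and membership of rational points in $\bar\Omega$ is assumed decidable in polynomial time. An *instance* consists of $h$ and rational $N,M,b,y_d,u_d$.

## 2. Averaged states.

Each $G_h$ is symmetric positive semidefinite with norm $1/\mu_h$. We use two more standard facts. First,

$$g_h\rightharpoonup g\ \text{ in }L^2(\Omega),\ \ h\to0\quad\Longrightarrow\quad\|G_hg_h-G_0g\|\to0.\tag{2.1}$$

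Indeed, the multilinear interpolants of $G_hg_h$ are bounded in $H_0^1(\Omega)$. Rellich's theorem applies, and testing with $C_c^\infty(\Omega)$ identifies the limit. In particular, $\|G_h-G_0\|\to0$ and $\mu_h\to\mu_0$.

Second, for $h\ge0$, $v\in G_h(L^\infty)$, and nondecreasing $\chi$ with $\chi(0)=0$,

$$\langle L_hv,\chi(v)\rangle\ge0.\tag{2.2}$$

This follows from summation or integration by parts, after approximating $\chi$ by Lipschitz functions.

Put $\Psi_h(y)=y+G_hf(y)$. The state equation in (1.2) then reads $\Psi_h(y)=A^{-1}Nu$.

LEMMA 2.1. *For $h\ge0$, the map $\Psi_h$ is a bijection of $V_h$, and $\|y\|_\infty\le2\|\Psi_h(y)\|_\infty$ for $y\in V_h$. For all $y,z\in L^\infty(\Omega)$, with $\eta=\|\Psi_h(y)-\Psi_h(z)\|$,*

$$\|y-z\|\le\eta+\big(\eta\,\|f(y)-f(z)\|/\mu_h\big)^{1/2}.\tag{2.3}$$

*Proof.* Let $g=f(y)-f(z)$. Since $\langle y-z,g\rangle\ge0$, we have
$$\mu_h\|G_hg\|^2\le\langle G_hg,g\rangle\le\langle\Psi_h(y)-\Psi_h(z),g\rangle\le\eta\|g\|.$$
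This gives (2.3) and injectivity.

Given $w\in V_h$, let $R=\|w\|_\infty$. The equation $\Psi_h(w+v)=w$ means $L_hv+f(w+v)=0$. Replace $f$ by its constant continuation outside $[-2R,2R]$, and solve by minimizing the associated convex coercive energy. The nonlinear term is nonnegative where $v>R$, so testing with $\max(0,v-R)$ gives $v\le R$. Likewise $v\ge-R$. Thus $\|w+v\|_\infty\le2R$, and the modification of $f$ has no effect. $\square$

A *random state* is a $V_h$-valued random variable $Y$ with finitely many values. Set
$$\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2,\qquad\beta_h(Y)=\Psi_h^{-1}\big(\mathbb E\Psi_h(Y)\big).$$
If $Y$ is the state of a random control, then $\beta_h(Y)$ is the state of the mean control. For $h\ge0$ define

$$\rho_h=1+\sup_{\operatorname{Var}Y>0}\frac{\|\mathbb EY-\beta_h(Y)\|^2}{\operatorname{Var}Y}\in[1,\infty].\tag{2.4}$$

LEMMA 2.2. *If $\rho_h<\infty$, all random states $Y$ and all $\zeta\in V_h$ satisfy*
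$$\|\beta_h(Y)-\zeta\|^2\le\rho_h\,\mathbb E\|Y-\zeta\|^2.$$
*If $1\le r<\rho_h\le\infty$, there are $Y$ and $\zeta$ with $\|\beta_h(Y)-\zeta\|^2>r\,\mathbb E\|Y-\zeta\|^2$.*

*Proof.* The case $\operatorname{Var}Y=0$ is trivial. Otherwise let $e=\mathbb EY-\beta_h(Y)$. The triangle and Cauchy–Schwarz inequalities give
$$\|\beta_h(Y)-\zeta\|^2\le\Big(1+\frac{\|e\|^2}{\operatorname{Var}Y}\Big)\big(\operatorname{Var}Y+\|\mathbb EY-\zeta\|^2\big).$$
The last factor is $\mathbb E\|Y-\zeta\|^2$. For $e\ne0$, equality holds at $\zeta=\mathbb EY+(\operatorname{Var}Y)\,e/\|e\|^2$. $\square$

For globally Lipschitz $f$, let $\ell_-$ and $\ell_+$ be the infimum and supremum of its difference quotients, and put
$$\bar\ell=\frac{\ell_-+\ell_+}2,\qquad\kappa_h=\frac{\ell_+-\ell_-}{2(\mu_h+\bar\ell)}<1.$$

THEOREM 2.3. (i) *If $f$ is globally Lipschitz, then for all $h\ge0$*
$$\rho_h\le\frac1{1-\kappa_h^2}=1+\frac{(\ell_+-\ell_-)^2}{4(\mu_h+\ell_-)(\mu_h+\ell_+)},\tag{2.5}$$
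*and $\limsup_{h\to0}\rho_h\le\rho_0$.*

(ii) *If in addition $f$ is convex or concave, equality holds in* (2.5) *for $h=0$.*

(iii) *If $f(y)=|y|^{\gamma-1}y$ with $1<\gamma\le2$, then $\rho_h\le1+4^{1-1/\gamma}$ for all $h\ge0$. For $\gamma=2$ we have $\rho_0=3$.*

(iv) *If $\limsup_{|y|\to\infty}|f(y)|/y^2=\infty$, then $\rho_0=\infty$.*

(v) *We have $\rho_0=1$ if and only if $f$ is linear.*

*Proof.* For a random state $Y$, write $\bar Y=\mathbb EY$, $y=\beta_h(Y)$, and $e=\bar Y-y$. Then

$$e=G_h\big(f(y)-\mathbb Ef(Y)\big).\tag{2.6}$$

Let $\varphi\ge0$ be the first eigenfunction of $L_0$, with $\|\varphi\|=1$. It is bounded.

(i) By (2.6),
$$(L_h+\bar\ell)e=-\mathbb E\big[f(Y)-f(y)-\bar\ell(Y-y)\big].$$
Hence $\|e\|^2\le\kappa_h^2\,\mathbb E\|Y-y\|^2=\kappa_h^2(\|e\|^2+\operatorname{Var}Y)$, which gives (2.5).

For $h>0$, regard $Y$ also as a random state in $V_0$, and let $z=\beta_0(Y)$. Then
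$$\Psi_h(z)-\Psi_h(y)=(G_0-G_h)\big(\mathbb Ef(Y)-f(z)\big),$$
and $\|\mathbb Ef(Y)-f(z)\|\le\ell_+(\rho_0\operatorname{Var}Y)^{1/2}$. For Lipschitz $f$, (2.3) and Young's inequality give $\|y-z\|\le(2+\ell_+/\mu_h)\eta$. Therefore
$$\sqrt{\rho_h-1}\le\sqrt{\rho_0-1}+(2+\ell_+/\mu_h)\,\ell_+\sqrt{\rho_0}\,\|G_h-G_0\|,$$
and the last term tends to zero.

(ii) Let $f$ be convex, so that $f(t)=\bar\ell t+\frac12(\ell_+-\ell_-)|t|+o(|t|)$ as $|t|\to\infty$. Let $Y=\pm a\varphi$ with probabilities $(1\mp\kappa_0)/2$. As $a\to\infty$,
$$\mathbb EY=-\kappa_0a\varphi,\qquad\mathbb Ef(Y)=\kappa_0\mu_0a\varphi+o(a)$$
uniformly on $\Omega$. Thus $\|\mathbb E\Psi_0(Y)\|_\infty=o(a)$, and Lemma 2.1 gives $\|\beta_0(Y)\|_\infty=o(a)$. Since $\operatorname{Var}Y=(1-\kappa_0^2)a^2$, the quotient in (2.4) tends to $\kappa_0^2/(1-\kappa_0^2)$. For concave $f$, exchange the two probabilities.

(iii) Let $\sigma^2=\mathbb E(Y-\bar Y)^2$ pointwise. Since $|f'(s)-f'(t)|\le\gamma|s-t|^{\gamma-1}$, Taylor expansion at $\bar Y$ gives
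$$|f(\bar Y)-\mathbb Ef(Y)|\le\mathbb E|Y-\bar Y|^\gamma\le\sigma^\gamma.$$
Also $\operatorname{sign}(e)(f(\bar Y)-f(y))\ge2^{1-\gamma}|e|^\gamma$. Test the equation
$$L_he+f(\bar Y)-f(y)=f(\bar Y)-\mathbb Ef(Y)$$
with $|e|^{2-\gamma}\operatorname{sign}e$. By (2.2) and Hölder's inequality, $2^{1-\gamma}\|e\|^2\le\|\sigma\|^\gamma\|e\|^{2-\gamma}$. As $\|\sigma\|^2=\operatorname{Var}Y$, the upper bound follows.

For $\gamma=2$, fix $a>0$ and put $g=2a^2\varphi^2+2a\mu_0\varphi$. Let $Y=-\sqrt{g/\epsilon}$ with probability $\epsilon$, and $Y=a\varphi$ otherwise. As $\epsilon\to0$, we have uniformly
$$\mathbb EY\to a\varphi,\qquad\mathbb Ef(Y)\to a^2\varphi^2-g,\qquad\mathbb E\Psi_0(Y)\to\Psi_0(-a\varphi).$$
By Lemma 2.1, $\beta_0(Y)\to-a\varphi$ in $L^2$. Moreover, $\operatorname{Var}Y\to\int_\Omega g$. The quotient in (2.4) therefore tends to $4a^2/(2a^2+2a\mu_0\int_\Omega\varphi)$, which tends to $2$ as $a\to\infty$.

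(iv) Choose $t_k$ of one sign with $|t_k|\to\infty$ and $|f(t_k)|/t_k^2\to\infty$. Let $Y$ be the constant $t_k$ with probability $1/|f(t_k)|$, and zero otherwise. Then $\mathbb EY\to0$ and $\operatorname{Var}Y\to0$, while $\mathbb Ef(Y)=\pm1$. Hence $\beta_0(Y)\to\Psi_0^{-1}(\pm G_01)\ne0$.

(v) For linear $f$, use (2.5). Otherwise there are $s,t$ with $f(\frac{s+t}2)\ne\frac12(f(s)+f(t))$. If $Y$ equals the constants $s$ and $t$ with equal probability, then $\Psi_0(\mathbb EY)\ne\mathbb E\Psi_0(Y)$, so $e\ne0$. $\square$

## 3. Relaxation.

Allow the state in (1.2) to be random, and impose the state equation only in the mean:

$$\begin{aligned}&\text{minimize}\quad J(Y,u)=\tfrac12\mathbb E\|Y-y_d\|^2+\Lambda(u)\\&\text{subject to}\ \ A\,\mathbb EY+D\,\mathbb Ef(Y)=Nu,\quad u\le b.\end{aligned}\tag{3.1}$$

Only the laws of the individual components $Y_i$ enter, and they enter linearly. We also consider the Lagrangian dual value
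$$\theta_D=\sup_s\ \inf_{y,\ u\le b}\Big\{\tfrac12\|y-y_d\|^2+\Lambda(u)+s^T(Ay+Df(y)-Nu)\Big\}.$$

THEOREM 3.1. *Let $h>0$ and $\rho_h<\infty$. Every feasible pair of* (3.1) *satisfies $\theta(u)\le\rho_hJ(Y,u)$. Moreover, $\theta_D\le\theta^*\le\rho_h\theta_D$.*

*Proof.* The constraint says that $y(u)=\beta_h(Y)$. Lemma 2.2 with $\zeta=y_d$ proves the first assertion.

Let $v(e)$ be the infimum of (3.1) with $Nu+e$ in place of $Nu$. It is finite for all $e\in R^n$, because the state equation is always solvable. It is convex, because random states can be mixed. Let $-s$ be a subgradient of $v$ at $0$. For any $y$ and $u\le b$, with $e=Ay+Df(y)-Nu$,
$$J(y,u)+s^Te\ge v(e)+s^Te\ge v(0)\ge\theta^*/\rho_h.$$
Thus $\theta_D\ge\theta^*/\rho_h$. The remaining inequality is weak duality. $\square$

Call $f$ *computable* if it maps rationals to rationals, can be evaluated on them in polynomial time, and has a Lipschitz constant on $[-R,R]$ bounded by a polynomial in $R$. Examples are $y|y|$, $y/(1+|y|)$, and $\lambda\max(0,y)$ with rational $\lambda$. We use the fact that convex quadratic programs with rational data can be solved exactly in polynomial time [14].

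THEOREM 3.2. *Let $f$ be computable. For every $\epsilon>0$ and every instance with $\rho_h<\infty$, a $(1+\epsilon)\rho_h$-approximate solution can be found in time polynomial in the size of the instance and in $1/\epsilon$.*

*Proof.* It suffices to obtain the factor $(1+C\epsilon)\rho_h$ for $1/\epsilon\in\mathbb N$, with $C$ depending only on $\Omega$.

If $(y_d,u_d)$ is feasible for (1.2), return $u_d$. Otherwise it violates a constraint by a nonzero rational of polynomial length. By the Lipschitz bound on $f$, its distance from the feasible set is then at least $2^{-P}$, with $P$ polynomial in the size of the instance. The least eigenvalues of $D$ and $\alpha M$ obey a bound of the same form. Also $\theta^*\le\theta(b)$ and $\|y(b)\|\le\|D^{-1}Nb\|/\mu_h$. Hence we can list polynomially many powers of two, one of which satisfies

$$\sqrt{2\theta^*}\le R\le2\sqrt{2\theta^*}.\tag{3.2}$$

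For each $R$ in the list, let $\delta=\epsilon R$. Take the $Y_i$ independent, with values in
$$\{(y_d)_i+k\delta\ |\ k\in\mathbb Z,\ |k|\le h^{-d}/\epsilon\}.$$
Minimize $J(Y,u)$ over their laws, over $z\in R^n$, and over $u\le b$, subject to

$$Az+D\,\mathbb Ef(Y)=Nu,\qquad\|z-\mathbb EY\|_\infty\le\delta.\tag{3.3}$$

Since $h^{-d}=O(n)$, this is a convex quadratic program of polynomial size. Let $Q_R$ be its value, which is $\infty$ if it is infeasible.

Let $(Y,z,u)$ be a solution. The strongly monotone equation
$$L_hv+\mathbb Ef(Y+z-\mathbb EY+v)-\mathbb Ef(Y)=0$$
has a solution $v\in R^n$. Its nonlinear term is nonnegative where $v\ge\delta$ and nonpositive where $v\le-\delta$. As in Lemma 2.1, $\|v\|_\infty\le\delta$. Put $Y'=Y+z-\mathbb EY+v$. Then $(Y',u)$ is feasible for (3.1), and $\|Y'-Y\|_\infty\le2\delta$. Theorem 3.1 gives

$$\theta(u)\le\tfrac12\rho_h\big(\sqrt{2Q_R}+2\delta\sqrt{nh^d}\big)^2\le(1+\epsilon)\rho_h\big(Q_R+2\epsilon\,nh^dR^2\big).\tag{3.4}$$

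Return the control for which the last bracket is smallest.

It remains to bound this bracket when $R$ satisfies (3.2). Let $(y^*,u^*)$ be optimal. Since $|y_i^*-(y_d)_i|\le h^{-d}R$, the number $y_i^*$ lies between two neighboring allowed values. By monotonicity, some law on these two values has $\mathbb Ef(Y_i)=f(y_i^*)$. Then $(Y,y^*,u^*)$ satisfies (3.3), so
$$\sqrt{2Q_R}\le\sqrt{2\theta^*}+\delta\sqrt{nh^d}.$$
As $nh^d\le|\Omega|$, the bracket is at most $(1+C\epsilon)\theta^*$. $\square$

## 4. The threshold.

A *label cover* instance is a bipartite graph with parts $\mathcal I$ and $\mathcal J$, in which all vertices of $\mathcal J$ have the same degree, together with a map $\pi_{ij}:\Sigma\to\Sigma$ for each edge. A labeling $(\sigma_i),(\tau_j)$ by elements of $\Sigma$ satisfies the edge $ij$ if $\pi_{ij}(\sigma_i)=\tau_j$.

The PCP theorem [4] and parallel repetition [18] give the following; see [12] for regularity. For every $\eta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish between two cases:

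- YES: some labeling satisfies all edges.
- NO: every labeling satisfies at most a fraction $\eta^2$ of the edges.

THEOREM 4.1. *Let $1\le r<\rho_0$ and $h_1>0$. For instances with $h\le h_1$, it is NP-hard to compute an $r$-approximate solution. It is also NP-hard to compute a number in $[\theta^*/r,\theta^*]$.*

*Proof. Step 1: a fixed random state.* By Lemma 2.2 there are a random state $Y$ in $V_0$ and $\zeta\in V_0$ such that, with $\bar y=\beta_0(Y)$,
$$c_1:=\|\bar y-\zeta\|^2>rc_0,\qquad c_0:=\mathbb E\|Y-\zeta\|^2.$$
By Lemma 2.1, this inequality survives small changes of the probabilities. It also survives changes of $\zeta$ and of the values of $Y$ that are small in $L^2$ and bounded in $L^\infty$. We may therefore assume that $Y$ is uniformly distributed on a list $Y^1,\dots,Y^K$, with repetitions allowed, and that the $Y^k$ and $\zeta$ are polynomials with rational coefficients.

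Below, $C$ denotes constants that depend only on $Y,\zeta,f,\Omega$. Let $\eta\in(0,1)$ be a small rational with $\eta\sqrt{c_1}<1$, and put $g=G_0\mathbb Ef(Y)$. Choose a polynomial $\tilde g$ with rational coefficients such that $\|\tilde g-g\|\le\eta$ and $\|\tilde g\|_\infty\le\|g\|_\infty+1$. Set $W^k=Y^k+\tilde g$ and $\bar W=K^{-1}\sum_kW^k$. Then

$$\|W^k\|_\infty\le C,\qquad\|\bar W-\Psi_0(\bar y)\|\le\eta.\tag{4.1}$$

*Step 2: the instance.* Take a label cover instance for this $\eta$. For $x\in R^{\mathcal I\times\Sigma}$ define
$$s_i(x)=\sum_\sigma x_{i\sigma},\qquad q_{j\tau}(x)=\frac1{\deg j}\sum_{i\sim j}\ \sum_{\sigma:\ \pi_{ij}(\sigma)=\tau}x_{i\sigma},\qquad S(x)=\frac1{|\mathcal J|}\sum_{j,\tau}q_{j\tau}(x)^2.$$
Let $X=\{x\ge0\,|\,s_i(x)=1\text{ for all }i\}$. For $x\in X$, each $x_i=(x_{i\sigma})_\sigma$ and each $q_j=(q_{j\tau})_\tau$ is a probability vector. Labels drawn independently from these vectors satisfy an expected fraction $S(x)$ of the edges. Hence

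$$S(x)\le\eta^2\quad\text{for all }x\in X\text{ in the NO case}.\tag{4.2}$$

A *type* is a pair $(j,\omega)\in\mathcal J\times\{1,\dots,K\}^\Sigma$. There are $p=|\mathcal J|K^{|\Sigma|}$ types. Assign them cyclically to the grid hyperplanes $\{\xi_1=lh\}$, $l\in\mathbb Z$. Define a linear map $T$ into $V_h$ by
$$(Tx)(\xi)=\sum_{\tau\in\Sigma}q_{j\tau}(x)\,W^{\omega_\tau}(\xi)\qquad\text{at a node }\xi\text{ of type }(j,\omega).$$

The control is $u=-x$. Let $b=0$ and $N=-AT$, and let $y_d$ consist of the nodal values of $\zeta$. Let all entries of $u_d$ equal $-1/|\Sigma|$. Let $\alpha M$ be block diagonal, with the block $\eta^{-2}\mathbf 1\mathbf 1^T+(\eta/|\mathcal I|)I$ for each $i\in\mathcal I$. The constraints become $x\ge0$ and $\Psi_h(y)=Tx$, and

$$2\Lambda(u)=\sum_{i\in\mathcal I}\Big[\eta^{-2}(s_i(x)-1)^2+\frac\eta{|\mathcal I|}\sum_\sigma\Big(x_{i\sigma}-\frac1{|\Sigma|}\Big)^2\Big].\tag{4.3}$$

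We write $o(1)$ for a quantity that, for fixed $\eta$, tends to zero as $ph\to0$, uniformly over label cover instances, labelings, and controls. If functions $\phi_1,\dots,\phi_p$, indexed by the types, belong to a fixed bounded equicontinuous family on $\bar\Omega$, then

$$h^d\sum_\xi\phi_{\operatorname{type}(\xi)}(\xi)=\int_\Omega\frac1p\sum_{l=1}^p\phi_l+o(1).\tag{4.4}$$

To see this, cut the grid lines in the first coordinate direction into runs of $p$ consecutive points. Each run contains every type once and has length less than $ph$. The cubes of the runs that consist entirely of nodes cover $\Omega$ up to a boundary layer of width $O(ph)$.

*Step 3: the YES case.* Let $(\sigma_i),(\tau_j)$ satisfy all edges, and let $x\in X$ be the indicator of $(\sigma_i)$. Then $2\Lambda(u)\le\eta$, and $q_j$ is the indicator of $\tau_j$.

At a node $\xi$ of type $(j,\omega)$, put $k(\xi)=\omega_{\tau_j}$ and $\tilde y(\xi)=Y^{k(\xi)}(\xi)$. Thus $Tx=\tilde y+\tilde g$ at the nodes. In each run, $k(\xi)$ takes all $K$ values equally often. By (4.4),
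$$\|\tilde y-y_d\|^2=c_0+o(1).$$
Next apply (4.4) to the products of the $f(Y^k)$ with a continuous test function. This shows that $f(\tilde y)\rightharpoonup\mathbb Ef(Y)$ along every sequence of instances and satisfying labelings with $ph\to0$. By (2.1), $\|G_hf(\tilde y)-g\|=o(1)$, and therefore
$$\|\Psi_h(\tilde y)-Tx\|\le\eta+o(1).$$
Both $\tilde y$ and $y(u)$ are bounded by $C$, the latter by Lemma 2.1. Hence (2.3) gives $\|y(u)-\tilde y\|\le C\sqrt\eta+o(1)$. For small $ph$ we obtain

$$2\theta^*\le c_0+C\sqrt\eta\quad\text{in the YES case}.\tag{4.5}$$

*Step 4: a lower bound.* Say that a feasible control $u=-x$ *passes the test* if all $s_i(x)>0$ and the normalized vector $x'\in X$, given by $x_i'=x_i/s_i(x)$, has $S(x')>\eta^2$. We claim that, for any label cover instance and small $ph$,

$$2\theta(u)\ge c_1-C\sqrt\eta\quad\text{if }u\text{ fails the test}.\tag{4.6}$$

We may assume $2\theta(u)\le c_1$. Then (4.3) gives $|s_i(x)-1|\le\eta\sqrt{c_1}<1$ for every $i$. Thus $x'$ is defined, $S(x')\le\eta^2$, and $\|Tx-Tx'\|_\infty\le C\eta$.

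The coordinates of a uniformly chosen $\omega$ are independent. At every point of $\bar\Omega$ we therefore have
$$\frac1p\sum_{j,\omega}\Big(\sum_\tau q_{j\tau}(x')(W^{\omega_\tau}-\bar W)\Big)^2=S(x')\,\frac1K\sum_k(W^k-\bar W)^2\le C\eta^2.$$
The summands on the left are squares of convex combinations of $K$ fixed polynomials, so (4.4) applies. It gives $\|Tx'-\bar W\|\le C\eta+o(1)$. With (4.1) and (2.1),
$$\|\Psi_h(y(u))-\Psi_h(\bar y)\|=\|Tx-\Psi_h(\bar y)\|\le C\eta+o(1).$$
Since $\|y(u)\|_\infty\le2\|Tx\|_\infty\le C$, (2.3) yields $\|y(u)-\bar y\|\le C\sqrt\eta+o(1)$. As $\|y_d-\zeta\|=o(1)$, (4.6) follows.

*Step 5: conclusion.* Fix $\eta$ so small that $r(c_0+C\sqrt\eta)<c_1-C\sqrt\eta$. Then fix an integer $k_0\ge1/h_1$ such that (4.5) and (4.6) hold for $h=1/(k_0p)$. The polynomials and the numbers $K,|\Sigma|,k_0$ do not depend on the label cover instance. The construction therefore takes polynomial time.

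In the YES case, every $r$-approximate solution passes the test, by (4.5) and (4.6). In the NO case no control passes, by (4.2). The test takes polynomial time, which proves the first assertion. In the NO case (4.6) also gives $2\theta^*/r\ge(c_1-C\sqrt\eta)/r>c_0+C\sqrt\eta$. Comparison with (4.5) proves the second. $\square$

The main result now follows from Theorems 2.3, 3.2, and 4.1.

THEOREM 4.2. *Consider the finite difference instances of* (1.2), *with $N$ and $M$ part of the input.*

1. *Let $f$ be computable, and either globally Lipschitz or equal to $y|y|$. Then $\rho_0<\infty$. For every $r>\rho_0$, an $r$-approximate solution can be computed in polynomial time on all sufficiently fine meshes. For $1\le r<\rho_0$, this task is NP-hard.*
2. *The constant $\rho_0$ equals $1+\lambda^2/(4\mu_0(\mu_0+\lambda))$ for $f(y)=\lambda\max(0,y)$, and it equals $3$ for $f(y)=y|y|$.*
3. *If $\limsup_{|y|\to\infty}|f(y)|/y^2=\infty$, approximation within any constant factor is NP-hard.*

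*Remark.* The hardness can be moved from $N$ and $M$ into the admissible set. In the proof of Theorem 4.1, take $N=M=D$, $u_d=0$, and $\alpha=\eta h^4$, and replace $u\le b$ by $u\in\{L_hTx\,|\,x\in X\}$. The state equation is again $\Psi_h(y)=Tx$. The control cost is at most $C\eta$, because $\|L_h\|\le4d/h^2$. A vector $x$ representing a given control is found by linear programming, so Steps 3–5 apply. The lower bound thus also holds for the standard discretization of (1.1) with general polyhedral $U$ and $\alpha$ of order $h^4$.

## 5. First order conditions.

In this section $A$ is any symmetric positive definite matrix and $D$ is any positive diagonal matrix, so finite elements with mass lumping are included. We write $\langle y,z\rangle=y^TDz$. Let $f$ be globally Lipschitz, let $\mu$ be the least eigenvalue of $D^{-1}A$, and put $\kappa=(\ell_+-\ell_-)/(2(\mu+\bar\ell))$.

Replace the derivative of $f$ in the adjoint equation by the constant $\bar\ell$:

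$$\begin{pmatrix}D(y-y_d)+As+\bar\ell Ds\\ \alpha M(u-u_d)-N^Ts+t\\ Ay+Df(y)-Nu\\ \min(t,b-u)\end{pmatrix}=0.\tag{5.1}$$

For $f(y)=\lambda\max(0,y)$, this is (1.3) with $\frac12I$ in place of $E(y)$.

THEOREM 5.1. (i) *System* (5.1) *has exactly one solution $(\hat y,\hat u,\hat s,\hat t)$.*

(ii) *This solution satisfies*
$$\theta^*\ge\theta(\hat u)-\tfrac12\kappa^2\|\hat y-y_d\|^2\ge(1-\kappa^2)\,\theta(\hat u).$$

(iii) *For $f(y)=\lambda\max(0,y)$ and rational data, it can be computed exactly in polynomial time.*

*Proof.* Let $B=A+\bar\ell D$, $F=B^{-1}N$, and $\Phi(y)=B^{-1}D(f(y)-\bar\ell y)$. The map $\Phi$ is Lipschitz with constant $\kappa$, and the state equation is $y=Fu-\Phi(y)$. Eliminating $s$ and $t$ turns the other equations into $u\le b$ and

$$\langle y-y_d,F(v-u)\rangle+\alpha(u-u_d)^TM(v-u)\ge0\quad\text{for all }v\le b.\tag{5.2}$$

(i) Given $z\in R^n$, let $(y,u)$ minimize the objective of (1.2) subject to $y=Fu-\Phi(z)$ and $u\le b$. This problem is strictly convex, and (5.2) is its optimality condition. Let $(y',u')$ correspond to $z'$. Adding the two variational inequalities gives $\langle y-y',F(u-u')\rangle\le0$. Hence
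$$\|y-y'\|^2\le-\langle y-y',\Phi(z)-\Phi(z')\rangle\le\kappa\|y-y'\|\,\|z-z'\|.$$
Thus $z\mapsto y$ is a contraction. Its fixed points correspond one to one to the solutions of (5.1).

(ii) For $v\le b$, put $e=\hat y-y_d$ and $z=y(v)-\hat y$. The state equation gives $\|z-F(v-\hat u)\|\le\kappa\|z\|$. By convexity of $\Lambda$ and (5.2),
$$\begin{aligned}\theta(v)-\theta(\hat u)&\ge\langle e,z-F(v-\hat u)\rangle+\tfrac12\|z\|^2\\&\ge-\kappa\|e\|\,\|z\|+\tfrac12\|z\|^2\ \ge\ -\tfrac12\kappa^2\|e\|^2.\end{aligned}$$

(iii) Here $\Phi(y)=Z|y|$, where $Z=\frac\lambda2B^{-1}D$ has norm $\kappa$. Let
$$t=-F^TD(y-y_d)-\alpha M(u-u_d),$$
and consider the polyhedron of all $(y,a,u)$ with
$$y+Za=Fu,\qquad-a\le y\le a,\qquad u\le b,\qquad t\ge0.$$
On it, the function $\frac12\|a\|^2-\frac12\|y\|^2+t^T(b-u)$ is nonnegative. It vanishes exactly when $a=|y|$ and $(y,u)=(\hat y,\hat u)$. After substituting $\langle y,Fu\rangle=\langle y,y+Za\rangle$, its quadratic part is
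$$\tfrac12\|a\|^2+\tfrac12\|y\|^2+\langle y,Za\rangle+\alpha u^TMu.$$
This form is positive definite because $\kappa<1$. One convex quadratic program therefore gives the solution. $\square$

Each step of the contraction in (i) is a linear-quadratic problem of the kind treated in [6]. The proofs of (i) and (ii) use only the Hilbert space structure. They therefore apply to (1.1) itself, with $\mu=\mu_0$ and with (5.2) imposed for $v\in U$.

The next example shows that a solution of the exact system (1.3) can violate the bound in (ii).

*Example* 5.1. Let $f(y)=\max(0,y)$, $m=1$, $\alpha=M=1$, $u_d=0$, $b=2$, $D=I$, and
$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad N=\begin{pmatrix}5\\-5\end{pmatrix},\qquad y_d=\begin{pmatrix}-3\\-5\end{pmatrix}.$$
Then $1/(1-\kappa^2)=9/8$. We have $y(u)=(u,-2u)^T$ for $u\ge0$ and $y(u)=(2u,-u)^T$ for $u\le0$. Thus
$$2\theta(u)=\begin{cases}6u^2-14u+34,&u\ge0,\\6u^2+2u+34,&u\le0.\end{cases}$$
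The global minimizer is $u=7/6$. The control $u=-1/6$ solves (1.3) and is a strict local minimizer, with $\theta/\theta^*=203/155\approx1.31$. System (5.1) gives $\hat u=20/37$, with $\theta/\theta^*\approx1.09$.

We now compare (5.1) with all other optimality conditions. A *checkable condition* is a polynomial-time predicate on an instance, a feasible control, and auxiliary data such as multipliers. The control and the auxiliary data are required to have polynomial length.

COROLLARY 5.2. *Consider the finite difference instances of* (1.2).

1. *For $f(y)=\lambda\max(0,y)$ with rational $\lambda$, system* (5.1) *is a checkable condition that is solvable on every instance. For each $r>\rho_0$, its solution is $r$-approximate on all sufficiently fine meshes.*
2. *For any $f$ as in section 1, let $1\le r<\rho_0$. Suppose that on all sufficiently fine meshes some checkable condition is solvable on every instance and has only $r$-approximate solutions. Then* NP = coNP.

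*Proof.* Part 1 follows from Theorems 5.1 and 2.3(ii), since $\mu_h\to\mu_0$.

For part 2, use the instances from the proof of Theorem 4.1. In the NO case the condition has a solution, and this solution fails the test. In the YES case every solution passes. A solution that fails the test is therefore a polynomial certificate for the NO case of an NP-hard problem. $\square$

## 6. Final remarks.

For the nonlinearities in part 1 of Theorem 4.2, the number (2.4) decides which global guarantees are available in polynomial time on fine meshes, unless P = NP. By Theorems 3.1 and 4.1, no lower bound computable in polynomial time then has a better worst-case factor than ordinary Lagrangian duality in the limit $h\to0$. For the problem of [8], the system (5.1) keeps the existence and uniqueness that (1.3) has at $\lambda=0$, and its guarantee is asymptotically the best possible.

Two limits of these results should be noted. First, the reduction uses oscillating actuators whose strength grows as $h\to0$. For $N=M=D$ with pointwise bounds our upper bounds hold, but we do not claim that they are optimal. Second, for non-Lipschitz $f$ of at most quadratic growth, Theorem 4.1 applies, but we have proved a matching algorithm only for $y|y|$.
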